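# DETECTION OF STAGNATION IN THE NELDER-MEAD ALGORITHM FOR CONVEX FUNCTIONS WITHOUT A BOUND ON THE SIMPLEX CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley showed that the Nelder-Mead algorithm accumulates only at stationary points of a smooth function if it passes a sufficient decrease test and the product of the size and the condition number of the simplex tends to zero. In this note we remove both the smoothness and the hypothesis on the product for convex functions with bounded level sets. In two variables, an infinite iteration that passes Kelley's test minimizes every such function. In any number of variables the same is true if there are infinitely many contractions and if, at outside contractions, the test also includes the simplex gradient on the reflected simplex. This addition requires no new function values. With that test we bound the error in terms of the thickness of the simplex, and we give extensions to perturbed and to certain nonconvex objectives. An example shows that the hypothesis on the product cannot be omitted for general $C^3$ functions.

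**Key words.** Nelder-Mead algorithm, sufficient decrease, simplex gradient, convex functions

**AMS subject classifications.** 65K05, 90C25, 90C56

## 1. Introduction.

We study the Nelder-Mead algorithm [11], with its standard coefficients, for the problem

$$\min_{x\in R^N} f(x).$$

The state of the algorithm is a simplex $S$ whose vertices are labeled so that

$$f(x_1)\le f(x_2)\le\dots\le f(x_{N+1}). \tag{1.1}$$

Ties may be broken in any way. The trial points are

$$x(\delta)=(1+\delta)\overline x-\delta x_{N+1},\qquad \overline x=\frac1N\sum_{i=1}^N x_i .$$

ALGORITHM 1.1. *While $f(x_1)<f(x_{N+1})$, compute $f_r=f(x(1))$, carry out the first applicable step below, and restore* (1.1).

1. **Expand:** *If $f_r<f(x_1)$ and $f(x(2))<f_r$, replace $x_{N+1}$ by $x(2)$.*
2. **Reflect:** *If $f_r<f(x_N)$, replace $x_{N+1}$ by $x(1)$.*
3. **Outside contraction:** *If $f_r<f(x_{N+1})$ and $f(x(1/2))\le f_r$, replace $x_{N+1}$ by $x(1/2)$.*
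4. **Inside contraction:** *If $f_r\ge f(x_{N+1})$ and $f(x(-1/2))<f(x_{N+1})$, replace $x_{N+1}$ by $x(-1/2)$.*
5. **Shrink:** *Move every vertex halfway to $x_1$.*

McKinnon [10] found strictly convex functions of two variables for which the simplices collapse to a point that is not a minimizer. Kelley [7] proposed a test to detect this kind of stagnation. Let $\underline f^k$ be the average of $f$ over the vertices of the $k$th simplex $S^k$. Let $D^kf$, the *simplex gradient*, be the gradient of the affine function that interpolates $f$ at those vertices. For a fixed $\alpha>0$, the test is

$$\underline f^{k+1}-\underline f^k<-\alpha\|D^kf\|^2. \tag{1.2}$$

The main result of that paper, [7, Theorem 3.1], concerns nondegenerate simplices near which $\nabla f$ is uniformly Lipschitz continuous, with $\underline f^k$ decreasing and bounded below. It states that every accumulation point is critical if (1.2) holds for all large $k$ and

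$$\sigma_+(S^k)\,\kappa(V^k)\to0 . \tag{1.3}$$

Here $V^k$ is the matrix of edges leaving the best vertex, $\kappa(V^k)$ is its condition number, and $\sigma_+(S^k)$ is the length of its longest column.

Hypothesis (1.3) excludes the rapid degeneration that one would like the test to detect. In McKinnon's examples the product in (1.3) tends to infinity, so the theorem does not say whether the test will notice the failure.

Convergent variants of the algorithm control the geometry of the simplex or fall back on a grid or frame [1], [4], [12], [14]. The complexity bounds in [3] are for simplices that remain regular. For the unmodified method and strictly convex functions with bounded level sets, [9] proves convergence when $N=1$ and shows that the diameters tend to zero when $N=2$. Convergence to the minimizer is proved in [8] when $N=2$, expansions are disabled, and $f$ is $C^2$ with positive definite Hessian and bounded level sets. The convergence of the simplex sequence itself is studied through infinite matrix products in [5]. We know of no earlier result that obtains optimality from a test like (1.2) without a hypothesis on the shape of the simplices.

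In § 2 we define the *thickness* of a simplex and show that only contractions reduce it. We then show that, for convex $f$, a contraction cannot reduce it by much when the simplex gradients are small and a subgradient at the new vertex is not.

In § 3 we introduce a test (3.1) that differs from (1.2) only at outside contractions. Our main results are for convex, possibly nonsmooth, $f$ with bounded level sets.

- In § 3.1 we prove, for every $N$, that an iteration that passes (3.1) and contracts infinitely often minimizes $f$. Infinitely many contractions is a much weaker requirement than (1.3). We also give explicit error bounds.
- In § 3.2 we prove, for $N=2$, that every infinite iteration that passes the original test (1.2) minimizes $f$.

In § 3.3 we treat perturbed and nonconvex objectives. Finally, in § 4 we give a nonconvex $C^3$ function on which both tests are passed at every step and the limit is not critical. Thus (1.3) cannot be dropped without some restriction on $f$. We do not know whether (1.2) can replace (3.1) in our results when $N\ge3$.

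Three earlier ideas are related to the proofs. Gao and Han [6] used uniform convexity to bound the decrease at contractions from below. Our use of a trace under rank-one updates is patterned on the analysis of quasi-Newton methods in [2]. A connection between interpolation error and the geometry of the sample set also underlies the self-correcting methods of [13].

## 2. Notation.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $S$ be a nondegenerate simplex with vertices $x_1,\dots,x_{N+1}$. The two lemmas of this section do not require (1.1). Set

$$V=(x_2-x_1,\dots,x_{N+1}-x_1),\qquad \sigma_+(S)=\max_j\|x_j-x_1\|,\qquad \kappa(V)=\|V\|\,\|V^{-1}\|.$$

The barycentric coordinates of $S$ are the affine functions $b_j$ with $b_j(x_j)=1$ and $b_j(x_i)=0$ for $i\ne j$. Their gradients $a_j=\nabla b_j$ sum to zero. The affine interpolant of $f$ and the simplex gradient are

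$$\ell_S=\sum_j f(x_j)b_j,\qquad D(f:S)=\nabla\ell_S .$$

DEFINITION 2.1. *The* thickness *of $S$ is*

$$w(S)=\Big(\sum_{j=1}^{N+1}\|a_j\|^2\Big)^{-1/2}.$$

The numbers $1/\|a_j\|$ are the altitudes of $S$, so $w(S)$ is comparable to the shortest altitude. The rows of $V^{-1}$ are $a_2^T,\dots,a_{N+1}^T$, and $a_1=-V^{-T}(1,\dots,1)^T$. Since $\sigma_+(S)\le\|V\|$, it follows that

$$\|V^{-1}\|\le\frac1{w(S)}\le\sqrt{2N}\,\|V^{-1}\|\le\sqrt{2N}\,\frac{\kappa(V)}{\sigma_+(S)}. \tag{2.1}$$

In particular, every singular value of $V$ is at least $w(S)$. Hence $w(S)\le\sigma_+(S)$ and $w(S)^N\le|\det V|$.

The effect of one step on the thickness can be computed exactly.

LEMMA 2.2. *Let $S'$ be obtained from $S$ by replacing $x_{N+1}$ with $y=x(\delta)$, where $\delta\ne0$. Then $S'$ is nondegenerate, its volume is $|\delta|$ times that of $S$, and its barycentric coordinates are*

$$b'_{N+1}=-\frac1\delta\,b_{N+1},\qquad b_i'=b_i+\frac{1+\delta}{N\delta}\,b_{N+1}\quad(i\le N). \tag{2.2}$$

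*Moreover,*

$$\ell_{S'}-\ell_S=-\frac1\delta\big(f(y)-\ell_S(y)\big)\,b_{N+1} \tag{2.3}$$

*and*

$$\frac1{w(S')^2}=\frac1{w(S)^2}+\frac{N+1}{N}\Big(\frac1{\delta^2}-1\Big)\|a_{N+1}\|^2. \tag{2.4}$$

*Proof.* The statement on volume follows from $b_{N+1}(y)=-\delta$. Let $c=(1+\delta)/(N\delta)$. Then $x_{N+1}=c\sum_{i\le N}x_i-y/\delta$, and substitution into $x=\sum_jb_j(x)x_j$ gives (2.2). The two sides of (2.3) are affine and agree at the vertices of $S'$.

Since $\sum_{i\le N}a_i=-a_{N+1}$,

$$\sum_{i\le N}\|a_i+ca_{N+1}\|^2=\sum_{i\le N}\|a_i\|^2+(Nc^2-2c)\|a_{N+1}\|^2 .$$

Here $Nc^2-2c=(\delta^{-2}-1)/N$. Adding $\|\nabla b'_{N+1}\|^2=\delta^{-2}\|a_{N+1}\|^2$ gives (2.4). □

Thus reflections preserve the thickness, expansions increase it, and contractions reduce it. The next lemma takes the place of the usual error estimate for the simplex gradient [7, Lemma 2.2].

LEMMA 2.3. *Let $f$ be any function, and let $S'$ be obtained from $S$ by replacing $x_{N+1}$ with $y=x(-1/2)$. Suppose that $\xi\in R^N$ and $\nu\ge0$ satisfy*

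$$f(x_j)\ge f(y)+\xi^T(x_j-y)-\nu,\qquad 1\le j\le N+1. \tag{2.5}$$

*Set*

$$\omega=\ell_S(y)-f(y),\qquad t=\log\frac{w(S)}{w(S')},\qquad G=\max\{\|D(f:S)\|,\|D(f:S')\|\}.$$

*Then $0<t\le\log2$,*

$$\|D(f:S)-\xi\|\le\frac{2N(\omega+\nu)}{w(S)}, \tag{2.6}$$

*and*

$$\sqrt t\,\Big(\|\xi\|-\frac{2N\nu}{w(S)}\Big)\le5NG. \tag{2.7}$$

*Proof.* Write $w=w(S)$ and $a=a_{N+1}$. Let $r_j=f(x_j)-f(y)-\xi^T(x_j-y)+\nu$, which is nonnegative. Comparing values at the vertices shows that, for all $x$,

$$\ell_S(x)-f(y)-\xi^T(x-y)+\nu=\sum_jr_jb_j(x). \tag{2.8}$$

We have $b_{N+1}(y)=1/2$ and $b_i(y)=1/(2N)$ for $i\le N$. Setting $x=y$ in (2.8) therefore gives

$$\sum_jr_j\le2N(\omega+\nu). \tag{2.9}$$

The gradient of (2.8) is $D(f:S)-\xi=\sum_jr_ja_j$, and $\|a_j\|\le1/w$. This proves (2.6).

By (2.4),

$$e^{2t}=1+3\,\frac{N+1}N\,w^2\|a\|^2 .$$

The inequality $\|a\|^2\le N\sum_{i\le N}\|a_i\|^2$ gives $\frac{N+1}Nw^2\|a\|^2\le1$, and so $0<t\le\log2$. Since $2t\le e^{2t}-1$, we also have $\sqrt t\le\sqrt3\,w\|a\|$.

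By (2.3), $D(f:S')-D(f:S)=-2\omega a$, so $|\omega|\,\|a\|\le G$. Combining these facts with (2.6), we obtain

$$\sqrt t\,\Big(\|\xi\|-\frac{2N\nu}w\Big)\le\sqrt t\,G+\frac{2N\sqrt t\,|\omega|}w\le(1+2\sqrt3\,N)G\le5NG.\qquad\square$$

If $f$ is convex, (2.5) holds with $\nu=0$ for every subgradient $\xi\in\partial f(y)$. In that case (2.7) involves neither a Lipschitz constant nor a condition number.

We denote the vertices of $S^k$, ordered as in (1.1), by $x_j^k$, and the vertex created at step $k$ by $y^k$. We abbreviate $\ell^k=\ell_{S^k}$ and $w_k=w(S^k)$. An *accumulation point* of the simplices is the limit of a subsequence of points $z^k\in S^k$.

ASSUMPTION 2.1. *The infinite sequence $\{S^k\}$ is generated by Algorithm 1.1 from a nondegenerate $S^0$, and no shrink step occurs.*

Under this assumption every $S^k$ is nondegenerate, the worst value does not increase, and

$$f(x_{N+1}^k)-f(y^k)=(N+1)(\underline f^k-\underline f^{k+1})>0. \tag{2.10}$$

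For convex $f$ the absence of shrinks is automatic (compare [9, Lemma 3.5]). Indeed, if $f(x_1)<f(x_{N+1})$, then $f(\overline x)\le f(x_N)$ and $f(\overline x)<f(x_{N+1})$. The point $x(1/2)$ is the midpoint of $\overline x$ and $x(1)$, and $x(-1/2)$ is the midpoint of $\overline x$ and $x_{N+1}$. So whichever contraction is tried is accepted.

## 3. Sufficient Decrease and Collapse of the Simplex.

An outside contraction is a reflection followed by an inside contraction of the reflected vertex. This is how the step is described in [11]. If step $k$ is an outside contraction, let $\hat S^k$ be the intermediate simplex, with vertices $x_1^k,\dots,x_N^k,x(1)$. For every other step let $\hat S^k=S^k$. With $\hat D^kf=D(f:\hat S^k)$, our test is

$$\underline f^{k+1}-\underline f^k<-\alpha\max\{\|D^kf\|^2,\|\hat D^kf\|^2\}. \tag{3.1}$$

This is (1.2) except at outside contractions. It needs no additional function values, because $f_r$ has already been computed.

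Let $\mathcal C$ be the set of indices of contractions of either kind. For $k\in\mathcal C$, Lemma 2.3 applies with $S=\hat S^k$, $S'=S^{k+1}$, and $y=y^k$. By (2.4), $w(\hat S^k)=w_k$.

Put $t_k=\log(w_k/w_{k+1})$ for $k\in\mathcal C$ and $t_k=0$ otherwise. Since only contractions reduce the thickness,

$$T_K:=\sum_{k=0}^{K-1}t_k\ge\log\frac{w_0}{w_K}. \tag{3.2}$$

If $\mathcal C$ is finite, then $w_k$, and with it $\sigma_+(S^k)$, is bounded away from zero. Hence (1.3) implies that $\mathcal C$ is infinite.

Finally, let $G_k=\max\{\|D^kf\|,\|\hat D^kf\|,\|D^{k+1}f\|\}$. If (3.1) holds at steps $k$ and $k+1$, then

$$\alpha G_k^2\le\underline f^k-\underline f^{k+2}. \tag{3.3}$$

So $\sum_kG_k^2<\infty$ whenever $\underline f^k$ is bounded below and (3.1) holds for all large $k$.

### 3.1. Convergence Results.

We begin with a consequence of Lemma 2.3 that holds for any objective.

LEMMA 3.1. *Let Assumption 2.1 hold, let $\underline f^k$ be bounded below, let $\mathcal C$ be infinite, and let* (3.1) *hold for all large $k$. For each $k\in\mathcal C$, let $\xi_k$ and $\nu_k\ge0$ satisfy* (2.5) *with $S=\hat S^k$ and $y=y^k$. Then*

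$$\liminf_{k\in\mathcal C}\Big(\|\xi_k\|-\frac{2N\nu_k}{w_k}\Big)\le0 .$$

*Proof.* Suppose that the expression in parentheses is at least $\gamma>0$ for all large $k\in\mathcal C$. By (2.7), $\gamma^2t_k\le25N^2G_k^2$ for all large $k$. Thus $\sum_kt_k<\infty$, and (3.2) gives $\inf_kw_k>0$.

Let $\omega_k=\ell_{\hat S^k}(y^k)-f(y^k)$. The point $y^k$ lies in $\hat S^k$, and no vertex of $\hat S^k$ has a value above $f(x^k_{N+1})$. So (2.10) gives $\omega_k\le(N+1)(\underline f^k-\underline f^{k+1})$. By (2.6),

$$\gamma\le G_k+\frac{2N(N+1)(\underline f^k-\underline f^{k+1})}{w_k}$$

for all large $k\in\mathcal C$. The right side tends to zero, which is a contradiction. □

For convex $f:R^N\to R$ with bounded level sets, we write $f^*$ for the minimum value and $X^*$ for the set of minimizers. The convex set

$$\Omega=\{x: f(x)\le f(x^0_{N+1})\}$$

contains $X^*$ and every $S^k$. We denote its diameter by $\Delta$.

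THEOREM 3.2. *Let $f:R^N\to R$ be convex with bounded level sets, and let Assumption 2.1 hold.*

(i) *If* (3.1) *holds for all large $k$ and there are infinitely many contractions, then $\underline f^k\to f^*$ and every accumulation point of the simplices minimizes $f$.*

(ii) *If* (3.1) *holds for $0\le k\le K$ and $T_K>0$, then*

$$\underline f^{K+1}-f^*\le\frac{98N^2\Delta^2}{\alpha\,T_K}.$$

(iii) *If* (3.1) *holds for $0\le k\le K$ and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\mu>0$, then*

$$\underline f^{K+1}-f^*\le(\underline f^0-f^*)\,e^{-T_K/(2L)},\qquad L=N+1+\frac{50N^2}{\alpha\mu}.$$

*Proof.* Let $\epsilon_k=\underline f^k-f^*$. These numbers are positive and decreasing. For $k\in\mathcal C$, take $\xi_k\in\partial f(y^k)$ and $\nu_k=0$. The point $x_1^k$ is a vertex of both $S^k$ and $S^{k+1}$. Hence

$$\underline f^k\le f(x_1^k)+\Delta\|D^kf\|,\qquad f(x_1^k)\le f(y^k)+\Delta\|D^{k+1}f\|,\qquad f(y^k)\le f^*+\Delta\|\xi_k\|,$$

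and therefore

$$\epsilon_k\le\Delta(2G_k+\|\xi_k\|),\qquad k\in\mathcal C. \tag{3.4}$$

(i) We have $G_k\to0$, and Lemma 3.1 gives $\liminf_{k\in\mathcal C}\|\xi_k\|=0$. By (3.4) and monotonicity, $\epsilon_k\to0$. By convexity, $\max_{S^k}f-f^*\le(N+1)\epsilon_k$. The assertion on accumulation points follows from the continuity of $f$.

(ii) For $k\in\mathcal C$, (2.7), (3.4), and $t_k<1$ give $\sqrt{t_k}\,\epsilon_k\le7N\Delta G_k$. This is trivially true for $k\notin\mathcal C$. Using (3.3), we find for $k<K$ that

$$\frac1{\epsilon_{k+2}}-\frac1{\epsilon_k}\ge\frac{\epsilon_k-\epsilon_{k+2}}{\epsilon_k^2}\ge\frac{\alpha\,t_k}{49N^2\Delta^2}.$$

Summing over $k<K$ gives

$$\frac2{\epsilon_{K+1}}\ge\frac1{\epsilon_K}+\frac1{\epsilon_{K+1}}\ge\frac{\alpha\,T_K}{49N^2\Delta^2}.$$

(iii) Let $k\in\mathcal C$. The growth condition and the inequality $f(y^k)-f^*\le\|\xi_k\|\operatorname{dist}(y^k,X^*)$ imply that $f(y^k)-f^*\le2\|\xi_k\|^2/\mu$. By (2.10),

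$$\epsilon_k\le f(x^k_{N+1})-f^*\le(N+1)(\epsilon_k-\epsilon_{k+1})+\frac2\mu\|\xi_k\|^2 .$$

Multiply by $t_k<1$ and use (2.7) and (3.3). The result is $t_k\epsilon_k\le L(\epsilon_k-\epsilon_{k+2})$ for $k<K$, which again is trivial for $k\notin\mathcal C$. Thus $\epsilon_{k+2}\le e^{-t_k/L}\epsilon_k$. The product of these inequalities gives

$$\epsilon_{K+1}^2\le\epsilon_K\epsilon_{K+1}\le e^{-T_K/L}\epsilon_0\epsilon_1\le e^{-T_K/L}\epsilon_0^2.\qquad\square$$

By (3.2), part (ii) limits how far the simplex can degenerate before the test detects it. If the test has been passed through step $K$ and $\underline f^{K+1}-f^*\ge\epsilon>0$, then

$$w_K\ge w_0\exp\Big(-\frac{98N^2\Delta^2}{\alpha\epsilon}\Big).$$

The bounds can also be expressed by counting steps. Let $m_K$ be the number of contractions minus the number of expansions in the first $K$ steps. Then $w_K^N\le|\det V^K|=2^{-m_K}|\det V^0|$, so

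$$T_K\ge\frac{\log2}N\,m_K+\log\frac{w_0}{|\det V^0|^{1/N}} .$$

As $m_K\to\infty$, the error is therefore $O(1/m_K)$ in (ii) and decreases geometrically in $m_K$ in (iii). We make no claim about the number of reflections.

Unlike [7, Theorem 3.1], Theorem 3.2 uses the form of the Nelder-Mead steps, and it is false for arbitrary sequences of simplices. For $f(x)=\|x\|^2$, arbitrarily small triangles inscribed in circles about the origin, with radii decreasing to $1$, have zero simplex gradients and satisfy (1.2).

### 3.2. Two Variables.

In the plane we need neither the reflected simplex nor a hypothesis on contractions.

THEOREM 3.3. *Let $f:R^2\to R$ be convex with bounded level sets, and let Algorithm 1.1 generate an infinite sequence from a nondegenerate $S^0$. If* (1.2) *holds for all large $k$, then $\underline f^k\to f^*$ and every accumulation point of the simplices minimizes $f$.*

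*Proof.* Assumption 2.1 holds by convexity. As in Theorem 3.2(i), it is enough to show that $f_\infty=\lim\underline f^k$ equals $f^*$. Suppose instead that $\gamma=(f_\infty-f^*)/2>0$, and fix a minimizer $z$. The main task is to show that there are only finitely many outside contractions.

By (1.2), $D^kf\to0$. Since $|\ell^k-\underline f^k|\le\Delta\|D^kf\|$ on $\Omega$,

$$\ell^k\to f_\infty\quad\text{uniformly on }\Omega. \tag{3.5}$$

After discarding finitely many steps we may assume that $\ell^k(z)-f(z)\ge\gamma$ for all $k$.

Call the barycentric coordinate $b_j^k(z)$ the *weight* of the vertex $x_j^k$ in $S^k$. The three weights sum to one. Let $M_k$ be their largest absolute value, and let $e_k=f(y^k)-\ell^k(y^k)$. We use four facts.

(a) *At least two weights are positive.* Otherwise some vertex is a convex combination of $z$ and the other two vertices, with a positive coefficient on $z$. This is impossible, because the convex function $f-\ell^k$ vanishes at the vertices and is negative at $z$.

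(b) *At an inside contraction, $|e_k|\ge\gamma/(4M_k)$. At an outside contraction, $f(x_3^k)-f(y^k)\ge\gamma/(12M_k)$.* To see this, let $u$ be the point $x(-1/2)$ of $S^k$ and let $\xi\in\partial f(u)$. Apply (2.8) and (2.9) with $S=S^k$, $y=u$, and $\nu=0$:

$$\gamma\le\ell^k(z)-f(u)-\xi^T(z-u)=\sum_jr_jb_j^k(z)\le4M_k\big(\ell^k(u)-f(u)\big).$$

This proves the first assertion. It also gives $f(u)\le f(x_3^k)-\gamma/(4M_k)$. At an outside contraction, $y^k=\frac13u+\frac23x(1)$ and $f_r<f(x_3^k)$, so the second assertion follows by convexity.

(c) *$e_k\,b_3^k(z)\to0$.* This follows from (3.5) and from (2.3) evaluated at $z$.

(d) *Along inside contractions, $b_3^k(z)/M_k\to0$.* This follows from (b) and (c).

Suppose that there are infinitely many outside contractions, and let $k$ run through them. By (b) and (2.10), $M_k\to\infty$. We examine steps $k$, $k+1$, and $k-1$, passing to subsequences as needed. Write $x_j=x_j^k$, $f_j=f(x_j)$, and $\beta_j=b_j^k(z)$.

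*Step $k$.* By (2.2), the weights of $x_1,x_2,y^k$ in $S^{k+1}$ are

$$\beta_1+\tfrac32\beta_3,\qquad\beta_2+\tfrac32\beta_3,\qquad-2\beta_3 . \tag{3.6}$$

Suppose that $\beta_3\le0$. By (a), $\beta_1$ and $\beta_2$ are positive, and their sum is $1+|\beta_3|$. By (a) for $S^{k+1}$, one of them exceeds $\frac32|\beta_3|$. Then $|\beta_3|<2$ and $M_k<3$. Hence $p=\beta_3$ is positive for large $k$.

Since $M_k>1$, some weight is negative. By (a), $\beta_i=-n<0$ and $\beta_{i'}=q>0$, where $\{i,i'\}=\{1,2\}$. We have $p+q=n+1$, so $n\to\infty$ and $M_k/n\to1$. Applying (a) to (3.6) gives $\frac32p>n$. We may therefore assume that $i$ is fixed and that

$$p/n\to\theta\in[2/3,1],\qquad q/n\to1-\theta .$$

By (c), $ne_k\to0$. Let $d=f_3-f_1$. Then

$$f_3-f(y^k)=\tfrac32\big(f_3-\tfrac12(f_1+f_2)\big)-e_k\le\tfrac32d-e_k .$$

So (b) gives $\liminf nd>0$, and hence $e_k=o(d)$. By (3.5),

$$n(f_3-f_i)-q(f_3-f_{i'})=\ell^k(z)-f_3\to0 .$$

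Division by $nd$ yields

$$\frac{f_3-f_i}d=(1-\theta)\frac{f_3-f_{i'}}d+o(1)\le\frac13+o(1).$$

This rules out $i=1$. Thus $i=2$, and

$$\frac1n(\beta_1,\beta_2,\beta_3)\to(1-\theta,-1,\theta),\qquad\frac{f_2-f_1}d\to\theta. \tag{3.7}$$

*Step $k+1$.* Since $e_k=o(d)$, we have $(f(y^k)-f_1)/d\to\frac34\theta-\frac12\le\frac14$. By (3.7), $x_2$ is the unique worst vertex of $S^{k+1}$ for large $k$. Its weight there is $\frac32p-n$, which is positive and at most $n(\frac12+o(1))$.

Suppose that step $k+1$ uses $\delta\in\{1/2,1,2\}$. By (2.2), the new vertex has negative weight in $S^{k+2}$. So does $y^k$, whose weight is

$$-2p+\frac{1+\delta}{2\delta}\big(\tfrac32p-n\big)\le n\big(-\tfrac43+\tfrac34+o(1)\big).$$

For large $k$ this contradicts (a), so step $k+1$ is an inside contraction. Since $M_{k+1}=O(n)$, (d) gives $\frac32\theta-1=0$. Thus $\theta=2/3$.

*Step $k-1$.* We may assume that this step always uses the same $\delta$ and creates the vertex $x_j$ with the same index $j$. By (2.2), the discarded vertex had weight $-\delta\beta_j$ in $S^{k-1}$, and each retained vertex $x_l$ had weight $\beta_l+\frac{1+\delta}2\beta_j$. In particular, $M_{k-1}=O(n)$.

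The limiting weights in (3.7) are $(1/3,-1,2/3)$, so $|\delta\beta_j|/n$ has a positive limit. By (d), the step is not an inside contraction, and so $\delta>0$. By (c), $e_{k-1}=o(1/n)=o(d)$.

Because $\delta>0$ and the discarded vertex was the worst, $\ell^{k-1}(x_j)$ is at most the average of the values at the two retained vertices. So $f_j$ exceeds that average by at most $o(d)$. The normalized values $(f_l-f_1)/d$ tend to $0,2/3,1$, and this forces $j=1$.

The discarded vertex therefore had weight $-\delta q<0$ in $S^{k-1}$. The vertex $x_2$ had weight

$$-n+\tfrac{1+\delta}2\,q\le n\big(-\tfrac12+o(1)\big)<0 .$$

This contradicts (a).

We conclude that there are only finitely many outside contractions. Then (3.1) holds for all large $k$. Since $f_\infty>f^*$, Theorem 3.2(i) shows that $\mathcal C$ is finite. Each expansion doubles the area and $\Omega$ is bounded, so eventually every step is a reflection.

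The reflected point is $x_1+x_2-x_3$. From some step on, therefore, all vertices lie in a fixed translate of a lattice. Only finitely many of its points lie in $\Omega$, which contradicts the strict decrease of $\underline f^k$. □

### 3.3. Perturbed and Nonconvex Objectives.

Following [7], consider $f=g+\phi$, where $\phi$ is a small perturbation. In place of smoothness we assume that $h=g+\frac\rho2\|\cdot\|^2$ is convex on $R^N$ for some $\rho\ge0$. We set $\partial g(x)=\partial h(x)-\rho x$ and

$$\eta_k=\sup\{|\phi(x)|:x\in S^k\cup\hat S^k\}.$$

THEOREM 3.4. *Let $f=g+\phi$ be as above. Let Assumption 2.1 hold, let the simplices remain in a bounded set, let $\mathcal C$ be infinite, and let* (3.1) *hold for all large $k$. If*

$$\kappa(V^k)\Big(\rho\,\sigma_+(S^k)+\frac{\eta_k}{\sigma_+(S^k)}\Big)\to0, \tag{3.8}$$

*then some accumulation point $z$ satisfies $0\in\partial g(z)$. If $\rho=0$, every accumulation point minimizes $g$.*

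*Proof.* Boundedness and (3.8) imply that $\eta_k\to0$, so $\underline f^k$ is bounded below. Let $k\in\mathcal C$ and $\xi_k\in\partial g(y^k)$. Convexity of $h$ gives

$$g(x)\ge g(y^k)+\xi_k^T(x-y^k)-\tfrac\rho2\|x-y^k\|^2 .$$

Each vertex of $\hat S^k$ lies within $\frac32\operatorname{diam}(S^k)\le3\sigma_+(S^k)$ of $y^k$. So (2.5) holds with $\nu_k=\frac92\rho\,\sigma_+(S^k)^2+2\eta_k$. By (2.1) and (3.8), $\nu_k/w_k\to0$.

Lemma 3.1 now gives a subsequence along which $\xi_k\to0$ and $y^k$ converges to a point $z$. The graph of $\partial g$ is closed, so $0\in\partial g(z)$.

If $\rho=0$, then $z$ minimizes $g$. Along the subsequence, $f(y^k)\to g(z)$ and

$$|\underline f^{k+1}-f(y^k)|\le\|D^{k+1}f\|\operatorname{diam}(S^{k+1})\to0 .$$

By monotonicity the whole sequence $\underline f^k$ tends to $\min g$. So does the average of $g$ over the vertices of $S^k$, and the proof ends as in Theorem 3.2(i). □

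The corresponding hypothesis in [7, Theorem 3.2] contains the term $\kappa(V^k)\sigma_+(S^k)$ for every $g$. In (3.8) that term disappears when $g$ is convex. When $\rho>0$ our theorem allows nonsmooth $g$, but it yields only one critical accumulation point.

For $C^2$ objectives, a condition on the level surfaces can replace (1.3) altogether. Call a noncritical point $z$ *curved* if $u^T\nabla^2f(z)u\ne0$ for every nonzero $u$ orthogonal to $\nabla f(z)$. The Hessian is then positive definite or negative definite on that tangent space.

THEOREM 3.5. *Let $f\in C^2(R^N)$ and let Assumption 2.1 hold. Suppose that the simplices remain in a bounded set, that their diameters tend to zero, and that* (3.1) *holds for all large $k$. If every noncritical accumulation point is curved, then some accumulation point is critical.*

*Proof.* Suppose that no accumulation point is critical. For $k\in\mathcal C$, let $y^k+v_j^k$, $1\le j\le N+1$, be the vertices of $\hat S^k$. Set

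$$r_j^k=f(y^k+v_j^k)-f(y^k)-\nabla f(y^k)^Tv_j^k .$$

We claim that, for each large $k\in\mathcal C$, these $N+1$ numbers have a common sign. We first show that

$$|f(y^k+v_j^k)-f(y^k)|\le3G_k\|v_j^k\|. \tag{3.9}$$

For $j\le N$ this holds because both points are vertices of $S^{k+1}$. For $j=N+1$ the difference is $(\hat D^kf)^Tv_{N+1}^k+\omega_k$, where $\omega_k=(\ell_{\hat S^k}-\ell^{k+1})(y^k)$. The two interpolants agree at $\overline x=y^k-v^k_{N+1}$. Hence $|\omega_k|\le2G_k\|v_{N+1}^k\|$, and (3.9) follows.

If the claim fails, choose a subsequence on which it fails and on which $y^k\to z$ and $v_j^k/\|v_j^k\|\to u_j$ for every $j$. Since $G_k\to0$ and $v_j^k\to0$, (3.9) gives $\nabla f(z)^Tu_j=0$. By Taylor's theorem,

$$r_j^k/\|v_j^k\|^2\to\tfrac12u_j^T\nabla^2f(z)u_j .$$

These limits are nonzero and have the same sign, because $z$ is curved. This contradiction proves the claim.

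For each large $k\in\mathcal C$, Lemma 2.3 therefore applies to either $f$ or $-f$, with $\nu=0$ and $\xi=\pm\nabla f(y^k)$. It gives $t_k\|\nabla f(y^k)\|^2\le25N^2G_k^2$. The gradients $\nabla f(y^k)$ are eventually bounded away from zero, so $\sum_kt_k<\infty$. This contradicts (3.2), since $w_k\le\sigma_+(S^k)\to0$. □

## 4. Examples.

Our examples use the sequence of triangles found by McKinnon [10]. Let

$$\lambda_\pm=\frac{1\pm\sqrt{33}}8,\qquad v_k=(\lambda_+^k,\lambda_-^k)^T,$$

and let $S^k$ have vertices $0,v_{k+1},v_k$, in that order. Here $\lambda_+\approx0.8431$, $\lambda_-\approx-0.5931$, and

$$\lambda_+^4<|\lambda_-|<\lambda_+^3 . \tag{4.1}$$

Since $4\lambda_\pm^2=\lambda_\pm+2$, the inside contraction point of $S^k$ is $v_{k+2}$. The reflected point is

$$u_k=v_{k+1}-v_k=\big(-(1-\lambda_+)\lambda_+^k,\ -(1-\lambda_-)\lambda_-^k\big)^T .$$

Thus Algorithm 1.1 generates $\{S^k\}$ provided that, for all $k$,

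$$f(0)<f(v_{k+1})<f(v_k)\le f(u_k). \tag{4.2}$$

Every step is then an inside contraction, so (1.2) and (3.1) coincide. Hypothesis (1.3) fails, because

$$\sigma_+(S^k)\kappa(V^k)\ge\frac{\sigma_+(S^k)^3}{|\det V^k|}\ge\frac{1}{\lambda_+-\lambda_-}\Big(\frac{\lambda_+^2}{|\lambda_-|}\Big)^k\to\infty .$$

The three functions from [10] that are tested in [7] are convex with bounded level sets, and one of them is nonsmooth. On each of them the iteration converges to the origin, which is not a minimizer. By Theorem 3.3, the test must fail infinitely often for every $\alpha>0$. This accounts for the detection observed numerically in [7].

For the next two examples we need one computation. Suppose that $f(0)=0$ and $f(v_k)=m^k$ for all $k$, where $0<m\le\lambda_-^2$. Taking inner products with $v_k$ and $v_{k+1}$ verifies that

$$D^kf=\big(c\,(m/\lambda_+)^k,\ (1-c)(m/\lambda_-)^k\big)^T,\qquad c=\frac{m-\lambda_-}{\lambda_+-\lambda_-}\in(0,1).$$

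Hence

$$\|D^kf\|^2\le\Big(\frac m{|\lambda_-|}\Big)^{2k}\le m^k,\qquad\underline f^k-\underline f^{k+1}=\frac{1-m^2}3\,m^k>\frac{m^k}4 . \tag{4.3}$$

**A convex example.** Let

$$f(x,y)=\max\Big\{x,\ \frac{-x}{1-\lambda_+}\Big\}^8+y^4 .$$

This function is convex, has bounded level sets, and is minimized at the origin. We have

$$f(v_k)=\lambda_+^{8k}+\lambda_-^{4k},\qquad f(u_k)=\lambda_+^{8k}+(1-\lambda_-)^4\lambda_-^{4k},$$

so (4.2) holds. Apply (4.3) to the two terms of $f$, with $m=\lambda_+^8$ and $m=\lambda_-^4$. This gives $\|D^kf\|^2\le2f(v_k)$ and $\underline f^k-\underline f^{k+1}>f(v_k)/4$. The test is therefore passed at every step when $\alpha\le1/8$. So the hypotheses of Theorems 3.2 and 3.3 can hold while the product in (1.3) tends to infinity.

**Undetected stagnation.** Define $\tau$ by $\lambda_+^\tau=|\lambda_-|$. By (4.1), $3<\tau<4$. Let

$$\psi(x)=\begin{cases}x^\tau\cos\big(\pi\log x/\log\lambda_+\big),&x>0,\\[2pt]-3\big(|x|/(1-\lambda_+)\big)^\tau,&x\le0,\end{cases}$$

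and

$$f(x,y)=s+s^2+x^8,\qquad s=y-\psi(x). \tag{4.4}$$

PROPOSITION 4.1. *The function* (4.4) *is $C^3$, has bounded level sets, and has exactly one critical point, its minimizer $(0,-1/2)$. For $0<\alpha\le1/4$, the iteration started from $S^0$ satisfies* (1.2) *and* (3.1) *at every step. It converges to the origin, where $\nabla f=(0,1)^T$.*

*Proof.* The derivatives of $\psi$ of order $j\le3$ are $O(|x|^{\tau-j})$ as $x\to0$, so $\psi$ and $f$ are $C^3$. On a level set $x$ and $s$ are bounded, and hence so is $y$. The equations $\nabla f=0$ reduce to $1+2s=0$ and $x^7=0$. Also, $\nabla f(0,0)=(0,1)^T$.

Since $\psi(\lambda_+^k)=\lambda_-^k$, we have $s=0$ at $v_k$. Thus $f(0)=0$ and $f(v_k)=m^k$, with $m=\lambda_+^8<\lambda_-^2$. At $u_k$,

$$s\ge\big(3-(1-\lambda_-)\big)|\lambda_-|^k>|\lambda_-|^k\ge m^k ,$$

so $f(u_k)>f(v_k)$. Hence (4.2) holds, and (4.3) completes the proof. □

On this function the oriented restart of [7] is never triggered, and every hypothesis of [7, Theorem 3.1] other than (1.3) is satisfied. The example shows that convexity cannot be replaced by $C^3$ smoothness in Theorems 3.2 and 3.3. Since $\partial^2f/\partial x^2$ vanishes at the origin, it also shows that the curvature hypothesis cannot be removed from Theorem 3.5.

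## REFERENCES

[1] Á. BŰRMEN, J. PUHAN, AND T. TUMA, *Grid restrained Nelder-Mead algorithm*, Comput. Optim. Appl., 34 (2006), pp. 359–375.

[2] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[3] L. CAO, W. HU, AND J. WANG, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

[4] A. R. CONN, K. SCHEINBERG, AND L. N. VICENTE, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[5] A. GALÁNTAI, *Convergence of the Nelder-Mead method*, Numer. Algorithms, 90 (2022), pp. 1043–1072.

[6] F. GAO AND L. HAN, *Implementing the Nelder-Mead simplex algorithm with adaptive parameters*, Comput. Optim. Appl., 51 (2012), pp. 259–277.

[7] C. T. KELLEY, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55. Statement numbers refer to the version of April 20, 1997.

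[8] J. C. LAGARIAS, B. POONEN, AND M. H. WRIGHT, *Convergence of the restricted Nelder-Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

[9] J. C. LAGARIAS, J. A. REEDS, M. H. WRIGHT, AND P. E. WRIGHT, *Convergence properties of the Nelder-Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[10] K. I. M. MCKINNON, *Convergence of the Nelder-Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[11] J. A. NELDER AND R. MEAD, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

[12] C. J. PRICE, I. D. COOPE, AND D. BYATT, *A convergent variant of the Nelder-Mead algorithm*, J. Optim. Theory Appl., 113 (2002), pp. 5–19.

[13] K. SCHEINBERG AND PH. L. TOINT, *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization*, SIAM J. Optim., 20 (2010), pp. 3512–3532.

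[14] P. TSENG, *Fortified-descent simplicial search method: a general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.
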